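\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,algorithm,algpseudocode,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\cod}{\mathrm{cod}}
\newcommand{\parent}{\mathrm{par}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{How Far to Waddle: Tight Bounds on Mining Motif Statistics Along a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The motif statistics of a large network are commonly estimated from a random walk. The Waddling Random Walk of Han and Sethu also queries nodes off the path of the walk. We determine when such waddling is necessary, how deep it must go and how much it saves, with lower bounds that hold for all estimators. Suppose that only nodes within distance $h$ of the walk may be queried. On large, rapidly mixing graphs with degrees of order $d$, estimating the concentration of any given $k$-node motif within additive error $\epsilon$ takes $\Theta(d^{w}/\epsilon^2)$ queries, for an explicit exponent $w=w(k,h)$. For a walk that never waddles,
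\[
w=k+1-\big\lceil\sqrt{8(k-1)}\,\big\rceil .
\]
Thus waddling is unnecessary for motifs of up to six nodes and necessary from seven nodes on. For $k\ge4$, the least depth that matches an unrestricted crawler is $\lfloor (k-4)/3\rfloor$. The bounds remain tight for general degree distributions, where the restriction on depth costs exactly $w$ additional degree moments. We also determine the exponent of $d$ for every motif count and every linear combination of counts, in terms of the block trees of the patterns involved.
\end{abstract}

\newpage
\section{Introduction}

The frequencies of small connected subgraphs, known as motif or graphlet statistics, are a standard summary of the local structure of a network \cite{Milo}. For an online social network they can rarely be computed exactly. There are too many subgraphs, and the graph is available only through an interface that returns the neighbors of one node at a time. The usual remedy is to run a random walk and reweight the subgraphs that it meets.

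A walk traces a path, whereas many motifs branch. Han and Sethu \cite{HS} addressed this mismatch with the Waddling Random Walk (WRW), which also queries nodes to the side of the walk. They argued that waddling makes branching motifs easier to sample, noted that the appropriate depth depends on the motif, and left the best protocol open. Their argument compares WRW with one particular estimator that does not waddle. It does not exclude the possibility that a better use of the same walk would do equally well. The question matters because a recorded walk often cannot be supplemented with new queries, so one should know in advance what a crawl has to collect. This paper answers it, up to constant factors, for every motif size and every depth.

\subsection{Problem statement}

Fix $k\ge3$. Let $G$ be a connected simple graph with $n\ge k$ nodes. A query to a node $v$ returns its list of neighbors $N(v)$. Let ${\bf S}(k)$ be the family of $k$-node sets that induce connected subgraphs. For a connected $k$-vertex graph $H$, let ${\bf S}(H)$ be the family of those that induce a copy of $H$. The goal is to estimate the concentration
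\[
C(H)=|{\bf S}(H)|\,/\,|{\bf S}(k)|
\]
within additive error $\epsilon\in(0,1)$, with probability at least $2/3$.

As in \cite{HS}, we ignore the burn-in and start from a node drawn in proportion to its degree. A \emph{crawler} may then query any node that has appeared in an answer. A \emph{depth-$h$ algorithm} is given a simple random walk $r_1,\dots,r_t$ and may query only nodes within distance $h$ of it. Each step counts as one query. At depth $0$ the algorithm never waddles, although it sees the full neighbor list of every node on the walk. Algorithms may be randomized and adaptive, and their computation is not limited.

\subsection{Related Work}

Hardiman and Katzir \cite{HK} estimated clustering coefficients from a simple random walk. For larger motifs, Wang et al.\ \cite{Wang} walked on a graph whose states are subgraphs, and Chen et al.\ \cite{CLWL} combined consecutive states of such walks. The latter authors noted that the four-node star, which contains no spanning path, can be recovered from linear relations between induced and non-induced counts. Chen and Lui \cite{CL} used the neighbor lists along a simple walk to see subgraphs with one node off the walk. Estimating the smallest motifs without waddling is therefore not new.

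A second group of methods leaves the walk. It includes WRW, lifting \cite{Lift}, and the triangle estimator of Bera and Seshadhri \cite{BS}. The general guarantees for WRW and lifting are upper bounds that involve products of the largest degrees. Lower bounds are known for sampling nodes by crawling \cite{CH}, for counting edges and triangles with neighborhood queries \cite{TT}, and for counting motifs from independently sampled nodes \cite{KW}. To our knowledge, no earlier lower bound separates algorithms that waddle from those that do not.

We borrow several ideas. Our estimator combines the reweighting of \cite{HS} with a change of basis among subgraph counts, which Curticapean, Dell and Marx \cite{CDM} used to classify the computational complexity of such counts. It also uses spanning trees with nonadjacent leaves \cite{Bohme} and a strengthening of Fleischner's theorem \cite{Fle,CHJKN}. Our lower bounds adapt the parity construction of Cai, F\"urer and Immerman \cite{CFI}; see Roberson \cite{Rob} for its relation to homomorphism counts.

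\subsection{Contributions}

Section~\ref{sec:rationale} introduces the \emph{waddle number} of a pattern. It measures how often a walk must return to a node in order to observe the pattern.

Section~\ref{sec:trw} presents the Touring Random Walk (TRW). Theorem~\ref{thm:upper} bounds its cost on every graph in terms of degree moments.

Section~\ref{sec:perf} contains the main results. Theorem~\ref{thm:lower} shows that no algorithm of the same depth improves on TRW by more than a constant factor, whatever the motif and the degree profile. This determines the value of waddling and the depth required. Theorem~\ref{thm:count} gives the exponent of the degree for every linear combination of motif counts.

Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{The Rationale}
\label{sec:rationale}

\subsection{Preliminaries and Notation}

Let $d(v)$ be the degree of $v$, and let $\cod(u,v)=|N(u)\cap N(v)|$. Put
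\[
D=\sum_v d(v),\qquad \mu_j=\frac1n\sum_v d(v)^j,\qquad
\Lambda_j=\frac{\mu_1\,\mu_{2k-3+j}}{\mu_{k-1}^2}.
\]
On a $d$-regular graph $\Lambda_j=d^j$. In general $\Lambda_j\ge\Lambda_0\ge1$, by the Cauchy--Schwarz inequality. The relaxation time of the walk is $\tau=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of its transition matrix $P$.

A \emph{pattern} is a connected graph with $k$ vertices. An \emph{embedding} of a pattern $F$ is an injective map $V(F)\to V(G)$ that sends edges to edges. Let $\emb(F)$ be the number of embeddings. A \emph{statistic} is a real function $f$ on isomorphism classes of $k$-vertex graphs that vanishes on disconnected graphs. Its count is $\Phi_f(G)=\sum_{|A|=k}f(G[A])$. Both $|{\bf S}(H)|$ and $|{\bf S}(k)|$ have this form. Constants, including those hidden in asymptotic notation, depend only on $k$ and, where relevant, on $f$.

The \emph{blocks} of a pattern are its bridges and its maximal $2$-connected subgraphs. The \emph{block tree} joins each block to the cut vertices that it contains. A \emph{chain} is the set of blocks on a path of this tree.

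\begin{table}[!t]
\centering
\caption{The main parameters.}
\begin{tabular}{ll}
Notation & Meaning\\ \hline
$h$ & Greatest distance from the walk at which a query is allowed\\
$\mu_j$ & Average of the $j$th powers of the degrees\\
$\Lambda_j$ & The moment ratio $\mu_1\mu_{2k-3+j}/\mu_{k-1}^2$\\
$\hat f(F)$ & Coefficient of the pattern $F$ in the statistic $f$\\
$w_h(F)$ & Waddle number of $F$ at depth $h$\\
$w(k,h)$ & Exponent for $k$-node concentrations at depth $h$\\ \hline
\end{tabular}
\end{table}

\subsection{Motif statistics without waddling}

M\"obius inversion over edge sets gives
\begin{equation}\label{eq:mobius}
\Phi_f(G)=\sum_F \frac{\hat f(F)}{|\mathrm{Aut}(F)|}\,\emb(F),\qquad
\hat f(F)=\sum_{S\subseteq E(F)}(-1)^{|E(F)\setminus S|}f\big(V(F),S\big),
\end{equation}
where $F$ ranges over patterns up to isomorphism. It therefore suffices to count embeddings. An embedding places no condition on non-edges, so it can be verified by querying one end of each edge. Say that a set $U\subseteq V(F)$ \emph{$h$-covers} $F$ if every edge of $F$ has an end within distance $h$ of $U$. At depth $h$, the walk only needs to visit the image of such a set.

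A \emph{tour} of $F$ is a sequence of vertices $(u_0,\dots,u_L)$, with $L\ge1$, in which each move is an edge or a hop. A \emph{hop} joins two distinct nonadjacent vertices of one block that have a common neighbor. The tour \emph{has depth $h$} if its vertex set $U$ $h$-covers $F$. Its \emph{cost} is the number $L+1-|U|$ of repeated entries.

The reason for these definitions is as follows. When degrees are of order $d$, returning to one specified node has probability about $1/d$. A hop, in contrast, can pass through any common neighbor of its ends. We will show that in all but a small fraction of the $nd^{k-1}$ possible embeddings, the ends have $\Omega(d)$ common neighbors.

\subsection{Why waddle?}

Hops make movement inside a block free, but they do not help at a cut vertex. Call a nonempty set $\mathcal S$ of blocks an \emph{$h$-cover} if its union is connected and its vertices $h$-cover $F$. The \emph{waddle number} of $F$ is
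\[
w_h(F)=\min_{\mathcal S}\big(|\mathcal S|-\text{the size of a longest chain contained in }\mathcal S\big),
\]
where $\mathcal S$ ranges over the $h$-covers. For a tree and $h=0$, this is the number of non-leaf vertices off a longest path.

The extremal patterns are \emph{spiders}, which consist of paths, called legs, that start at a common center. With $x_+=\max\{x,0\}$, define
\begin{equation}\label{eq:w}
w(k,h)=\max\Big\{\sum_{i\ge3}(\ell_i-h-1)_+\ :\ \ell_1\ge\ell_2\ge\dots\ge1\text{ integers},\ \sum_i\ell_i=k-1\Big\}.
\end{equation}

\begin{lemma}\label{lem:tours}
Let $h\ge0$.
\begin{enumerate}
\item[(a)] Every pattern has a depth-$h$ tour without hops whose cost is at most $w(k,h)$.
\item[(b)] Every pattern $F$ has a depth-$h$ tour of cost $w_h(F)$ with fewer than $2k$ moves.
\item[(c)] Some spider $F$ with $k$ vertices has $w_h(F)\ge w(k,h)$.
\item[(d)] $w(k,h)=0$ if and only if $k\le3h+6$. Moreover, $w(k,0)=k+1-\lceil\sqrt{8(k-1)}\,\rceil$.
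\end{enumerate}
\end{lemma}

The first obstacle is the seven-vertex spider with three legs of length two. Informally, a walk through its center enters only two legs. Suppose that the outer edges of the three legs are present or absent according to bits that are pairwise independent but have a fixed sum modulo $2$. That sum affects the number of spiders, yet a walk cannot detect it without returning to the center. One waddle into the third leg reveals it. Our lower bounds make this argument rigorous for all patterns.

\section{Touring Random Walk}
\label{sec:trw}

Fix a pattern $F$ and a depth-$h$ tour with $J$ hops and vertex set $U$. For each vertex $x\notin U$, fix a neighbor $\parent(x)$ that is closer to $U$. Algorithm~\ref{alg:trw} estimates $\emb(F)/D$.

\begin{algorithm}[!t]
\caption{Touring Random Walk for one pattern}\label{alg:trw}
\begin{algorithmic}[1]
\Require{Walk $r_1,\dots,r_t$, pattern $F$, tour $(u_0,\dots,u_L)$ with $J$ hops, threshold $\gamma$.}
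\For{$i=1,\dots,t-L-J$}
\State{$X_i\leftarrow0$}
\State{Lay the tour along $r_i,\dots,r_{i+L+J}$, using one step per edge and two per hop}
\If{all occurrences of each $u\in U$ fall on a single node $\phi(u)$}
\For{$x\notin U$, in order of distance from $U$}
\State{$\phi(x)\leftarrow$ uniformly random node of $N(\phi(\parent(x)))$}
\State{Query $\phi(x)$ if $x$ is within distance $h$ of $U$}
\EndFor
\If{$\phi$ is an embedding and $\cod(\phi(u),\phi(u'))\ge\gamma$ for every hop $uu'$}
\State{$X_i\leftarrow\displaystyle\prod_{j=1}^{L+J-1}d(r_{i+j})\prod_{x\notin U}d(\phi(\parent(x)))\ \Big/\prod_{\text{hops }uu'}\cod(\phi(u),\phi(u'))$}
\EndIf
\EndIf
\EndFor
\State{\textbf{return} the average $\bar X$ of the $X_i$}
\end{algorithmic}
\end{algorithm}

Every vertex of $F$ is within distance $h+1$ of $U$, so the list used in line 6 is already known. Every edge of $F$ has a queried end, so line 9 needs no further queries. The algorithm therefore has depth $h$ and makes $O(1)$ queries per step.

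To estimate concentrations, TRW runs Algorithm~\ref{alg:trw} for all patterns on the same walk, with the tours of Lemma~\ref{lem:tours}(a). These have no hops, so $\gamma$ plays no role. It then applies (\ref{eq:mobius}) to the numerator and the denominator of $C(H)$. The unknown factor $D$ cancels.

\subsection{Example: patterns with 6, 7 and 10 vertices}

The pattern $K_{2,4}$ has no spanning path. Nevertheless, if $a$ and $b$ are its vertices of degree four and $x$ is another vertex, then $(a,x,b)$ is a depth-$0$ tour of cost $0$. The other three vertices are drawn from one list and looked up in the other.

For the seven-vertex spider, let $c$ be the center and $a_1,a_2,a_3$ its neighbors. The tour $(a_1,c,a_2,c,a_3)$ has depth $0$ and cost $1$. The tour $(a_1,c,a_2)$ has depth $1$ and cost $0$.

Finally, join two vertices $u,v$ by four paths $u\,a_i\,b_i\,v$. No simple path meets all four edges $a_ib_i$. However, $(a_1,u,a_2,b_2,v,b_3,b_4)$ is a depth-$0$ tour of cost $0$, whose last move is a hop.

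\subsection{Theoretical bound}

\begin{theorem}\label{thm:upper}
Let $h\ge0$ and $w=w(k,h)$. On every graph $G$, TRW at depth $h$ estimates all $k$-node concentrations within $\epsilon$, with probability at least $2/3$, after
\[
O\!\left(\frac{\Lambda_w+\tau\Lambda_0}{\epsilon^2}\right)
\]
steps and queries.
\end{theorem}

When the degrees are of order $d$, the bound is $O((d^w+\tau)/\epsilon^2)$. The penalty for shallow waddling is added to the relaxation time and does not multiply it.

\section{Performance Analysis}
\label{sec:perf}

We now compare TRW with all possible algorithms. A \emph{degree profile} is a probability distribution $\nu$ with rational masses on finitely many integers $d\ge20k$. Let $\Delta$ be the largest of these integers. The class $\mathcal G(\nu)$ consists of the connected graphs with $\tau\le4$ whose nodes can be assigned \emph{nominal degrees}, with empirical distribution $\nu$, so that a node of nominal degree $d$ has degree in $[d,2d]$. When discussing this class we compute $\mu_j$ and $\Lambda_j$ from $\nu$. This changes the values that we use by constant factors only.

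\subsection{Accuracy and precision}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $H$ be any pattern and $\nu$ any degree profile, and put $\epsilon_j=c\,\mu_{2k-3+j}/(\mu_{k-1}\Delta^{k-2+j})$. Suppose that an algorithm estimates $C(H)$ within $\epsilon$, with probability at least $2/3$, on every graph in $\mathcal G(\nu)$.
\begin{enumerate}
\item[(a)] If the algorithm has depth $h$, $w=w(k,h)\ge1$ and $\epsilon\le\epsilon_w$, then it needs $\Omega(\Lambda_w/\epsilon^2)$ steps of the walk. This holds even if all neighbor lists within distance $h$ of the walk are supplied for free.
\item[(b)] If the algorithm is an arbitrary crawler and $\epsilon\le\epsilon_0$, then it needs $\Omega(\Lambda_0/\epsilon^2)$ queries.
\end{enumerate}
\end{theorem}

If $\nu$ is concentrated on one degree, the condition on $\epsilon$ is simply $\epsilon\le c$. The hard graphs have many nodes compared with their degrees and $1/\epsilon$. Some such condition is unavoidable, since a walk can cover a small graph.

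\subsection{Depth of the waddle}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:tours}(d) give the following conclusion.

\begin{corollary}\label{cor:main}
Let $w=w(k,h)$ and $\epsilon\le\min\{\epsilon_0,\epsilon_w\}$. For every pattern $H$, the optimal number of queries for estimating $C(H)$ on $\mathcal G(\nu)$ is $\Theta(\Lambda_w/\epsilon^2)$ at depth $h$, and $\Theta(\Lambda_0/\epsilon^2)$ for unrestricted crawlers. The restriction to depth $h$ therefore costs a factor
\[
\Theta\big(\mu_{2k-3+w}/\mu_{2k-3}\big).
\]
This factor is bounded over all degree profiles if and only if $k\le3h+6$.
\end{corollary}

Table~\ref{tab:w} lists the exponents. For the sizes $k=4$ and $k=5$ tested in \cite{HS}, waddling improves the worst-case cost on $\mathcal G(\nu)$ by at most a constant factor. From $k=7$ on, the improvement is a power of the degree, and no analysis of the walk alone can recover it.

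\begin{table}[!t]
\centering
\caption{The exponent $w(k,h)$.\label{tab:w}}
\begin{tabular}{c|ccccccccccc}
$k$ & $\le6$&7&8&9&10&11&12&13&14&15&16\\ \hline
$h=0$&0&1&1&2&2&3&3&4&4&5&6\\
$h=1$&0&0&0&0&1&1&1&2&2&2&3\\
$h=2$&0&0&0&0&0&0&0&1&1&1&2\\
$h=3$&0&0&0&0&0&0&0&0&0&0&1\\ \hline
\end{tabular}
\end{table}

\subsection{Application to motif counting}

All concentrations share one exponent because they share the denominator $|{\bf S}(k)|$. Individual counts can be easier. As in \cite{HS}, we separate the problem of estimating $D$ and consider the count divided by $D$. When the degrees are of order $d$, the natural scale of this ratio is $d^{k-2}$.

\begin{theorem}\label{thm:count}
Let $f$ be a nonzero statistic, and let
\[
w=\max\{w_h(F):\hat f(F)\ne0\}.
\]
Consider estimating $\Phi_f(G)/(Dd^{k-2})$ within $\epsilon$ at depth $h$, with probability at least $2/3$, on graphs with all degrees in $[d,2d]$.
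\begin{enumerate}
\item[(a)] $O\big((\epsilon^{-2k}d^w+\tau)/\epsilon^2\big)$ steps and queries suffice.
\item[(b)] If $w\ge1$, $d\ge20k$ and $\epsilon$ is at most a suitable constant, then $\Omega(d^w/\epsilon^2)$ steps are necessary, even when $\tau\le4$.
\end{enumerate}
\end{theorem}

For the indicator $f$ of a motif $H$, the nonzero terms of $\hat f(F)$ all have the same sign. Hence the exponent for counting $H$ is the largest $w_h(F)$ over the graphs $F$ obtained from $H$ by adding edges. If $H$ is $2$-connected or has a spanning path, then the blocks of every such $F$ form a chain, and the exponent is $0$ at every depth.

For the $k$-vertex star at depth $0$, a cover needs exactly those blocks of $F$ that have at least three vertices, if there are any. There can be $\lfloor(k-1)/2\rfloor$ of them, and a chain contains at most two. The exponent is therefore $(\lfloor(k-1)/2\rfloor-2)_+$. In comparison, the non-waddling estimator described in \cite{HS} requires $k-3$ returns to the center.

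\section{Conclusions}
\label{sec:conc}

The cost of observing a pattern near a random walk is governed by its block tree. Movement within a block or along one chain of blocks costs no power of the degree, and each further block that must be entered costs one. For concentrations this gives matching bounds at every depth, a threshold for waddling at seven nodes, and a required depth of about $k/3$.

Our optimality results concern additive error on large graphs with bounded relaxation time. We have not determined the cost of relative error for very rare motifs, the effect of collisions on graphs of moderate size, or the best dependence on $\epsilon$ in Theorem~\ref{thm:count}.

\appendix

We use two published theorems. The first strengthens Fleischner's theorem \cite{Fle}.

\begin{theorem}[Chartrand et al.\ \cite{CHJKN}]\label{thm:square}
Let $x\ne y$ be vertices of a $2$-connected graph. Its vertices can be listed, once each, from $x$ to $y$ so that consecutive entries are at distance at most two.
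\end{theorem}

\begin{theorem}[Friedman \cite{Fri}]\label{thm:friedman}
Fix $r\ge3$ and $\eta>0$. With probability tending to one as the number of vertices grows, the second largest adjacency eigenvalue of a uniformly random simple $r$-regular graph is at most $2\sqrt{r-1}+\eta$.
\end{theorem}

We also use the standard fact that the configuration model with bounded degrees is simple with probability bounded away from zero \cite{Bol}.

\subsection{Proof of Lemma~\ref{lem:tours}}

(a) A spanning path, if there is one, is a tour of cost $0$. Otherwise, take a spanning tree $T$ with the fewest leaves. No two leaves $x,y$ are adjacent in $F$. Indeed, the path of $T$ from $x$ to $y$ contains a vertex of degree at least three in $T$. Replacing an edge of this path at that vertex by $xy$ would reduce the number of leaves. So every edge of $F$ has an end that is not a leaf of $T$.

Let $Q$ be a longest path of $T$, with $\ell$ edges, and direct the other edges of $T$ away from $Q$. The \emph{height} of a vertex off $Q$ is the length of a longest directed path starting at it. Let $U$ consist of $V(Q)$ and the vertices of height greater than $h$. Then $U$ spans a subtree, and every non-leaf is within distance $h$ of $U$. Thus $U$ $h$-covers $F$. Follow $Q$, traversing each hanging part of this subtree depth first. This is a tour of cost $|U\setminus V(Q)|$.

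Split the edges off $Q$ into directed paths that end at leaves, always continuing into a child of greatest height. Let their lengths be $\ell_3\ge\ell_4\ge\cdots$. The vertices of the $i$th path after its first have heights $\ell_i-1,\dots,0$. The cost is therefore $\sum_{i\ge3}(\ell_i-h-1)_+$. Since $Q$ is a longest path, $\ell_i\le\lfloor\ell/2\rfloor$ for $i\geq3$. Taking $\ell_1=\lceil\ell/2\rceil$ and $\ell_2=\lfloor\ell/2\rfloor$ gives a partition allowed in (\ref{eq:w}).

(b) Take an $h$-cover $\mathcal S$ and a chain in it that attain $w_h(F)$. Any block can be toured between any two of its vertices, visiting each vertex once. This is trivial for a bridge, and otherwise follows from Theorem~\ref{thm:square}. Concatenating such tours along the chain gives a tour without repeated entries.

Add the other blocks of $\mathcal S$ one at a time, keeping the union connected. A new block $B$ meets the union in one vertex $z$. Tour $B$ from $z$ to a neighbor of $z$, return to $z$, and insert this sequence at an occurrence of $z$. This adds $|V(B)|$ entries and $|V(B)|-1$ new vertices, so the cost grows by one. The final cost is $w_h(F)$. Since $F$ has at most $k-1$ blocks, there are fewer than $2k$ moves.

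(c) We may assume $w(k,h)\ge1$. Take the spider whose leg lengths attain (\ref{eq:w}). At least three legs have $\ell_i\ge h+2$. In each such leg, an $h$-cover must reach a vertex at distance at least $\ell_i-h-1$ from the center. Being connected, it contains the first $\ell_i-h-1$ edges of each such leg. A chain meets at most two legs, which proves the claim.

(d) The sum in (\ref{eq:w}) is positive exactly when $\ell_3\ge h+2$. This is possible exactly when $k-1\ge3(h+2)$.

Now let $h=0$ and $s_0=\lceil\sqrt{8(k-1)}\,\rceil$. It suffices to consider partitions with $r\ge2$ parts. For these the sum equals $k+1-s$, where $s=r+\ell_1+\ell_2$. Since
\[
k-1\le\ell_1+(r-1)\ell_2\le r(\ell_1+\ell_2)/2\le s^2/8,
\]
we have $s\ge s_0$. Conversely, let $\ell$ be an integer nearest to $s_0/4$, and put $r=s_0-2\ell\ge2$. The integer $r\ell=s_0^2/8-2(\ell-s_0/4)^2$ is at least $k-3/2$, and hence at least $k-1$. Split $k-1$ into $r$ parts of size at most $\ell$, allowing zeros. The resulting sum is at least $(k-1-2\ell)-(r-2)=k+1-s_0$. \hfill$\blacksquare$

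\subsection{Proofs of the upper bounds}

For a map $\phi$ into $V(G)$, let $\Delta(\phi)$ be the largest degree in its image. The next lemma is a crude form of an inequality of Sidorenko \cite{Sid}.

\begin{lemma}\label{lem:mom}
For a connected graph $T$ with $j$ vertices and $a\ge0$, the sum of $\Delta(\phi)^a$ over all homomorphisms $\phi:T\to G$ is at most $jn\mu_{j-1+a}$. Moreover, $|{\bf S}(k)|=\Theta(n\mu_{k-1})$.
\end{lemma}

\begin{IEEEproof}
Choose a vertex of $T$ whose image has the largest degree, and choose its image $v$. Place each other vertex next to an earlier one. Each has at most $d(v)$ choices, which proves the first claim. Applied to the $k$-vertex trees, it gives the upper bound on $|{\bf S}(k)|$. For the lower bound, each node $v$ lies in at least $\max\{1,\binom{d(v)}{k-1}\}\ge(d(v)/(k-1))^{k-1}$ members of ${\bf S}(k)$.
\end{IEEEproof}

Call an embedding \emph{good} if it passes the test on hops in line 9.

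\begin{lemma}\label{lem:var}
In Algorithm~\ref{alg:trw}, $E[X_i]$ is the number of good embeddings divided by $D$. If the tour has $O(1)$ moves and $t\ge2(L+J)$, then
\[
\mathrm{Var}(\bar X)=O\!\left(\frac{E[X_1^2]+\tau\mu_{2k-3}/\mu_1}{t}\right).
\]
\end{lemma}

\begin{IEEEproof}
A given window of the walk has probability $1/D$ divided by the product of the degrees of its inner nodes. A good embedding agrees with $\prod_{uu'}\cod(\phi(u),\phi(u'))$ windows, where the product is over hops. Given one of these windows, line 6 completes it with probability $\prod_{x\notin U}1/d(\phi(\parent(x)))$. Hence every good embedding contributes exactly $1/D$ to $E[X_i]$.

Let $g(v)$ and $g'(v)$ be the conditional means of $X_i$ given that the last, respectively the first, node of its window is $v$. By the preceding computation, $g'(v)$ is the number of good embeddings with $\phi(u_0)=v$, divided by $d(v)$. Take a spanning tree $T$ of $F$ and an edge $u_0u'$ of $T$. Let $b(v,v')$ count the homomorphisms of $T$ that send $(u_0,u')$ to $(v,v')$. With norms taken in the stationary distribution,
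\[
\|g'\|^2\le\frac1D\sum_v\frac1{d(v)}\Big(\sum_{v'\in N(v)}b(v,v')\Big)^2
\le\frac1D\sum_v\sum_{v'\in N(v)}b(v,v')^2 .
\]
The last sum counts the homomorphisms of two copies of $T$ glued along $u_0u'$. This graph has $2k-2$ vertices, so Lemma~\ref{lem:mom} gives $\|g'\|^2=O(\mu_{2k-3}/\mu_1)$. The same argument applies to $g$.

Covariances at lags less than $L+J$ are at most $E[X_1^2]$. By the Markov property, the covariance at lag $L+J+a$ is $\langle g-Eg,\,P^a(g'-Eg')\rangle$. Every eigenvalue $\lambda\ne1$ of $P$ satisfies $|\sum_{a=0}^s\lambda^a|\le2/(1-\lambda)\le2\tau$. So, for each $i$, these covariances sum to at most $2\tau\|g\|\,\|g'\|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Without hops, every embedding is good. The weight in line 10 is a product of $L-1+k-|U|\le k-2+w$ degrees of nodes in the image of $\phi$. Lemma~\ref{lem:mom} gives
\[
E[X_1^2]\le\frac1D\sum_\phi\Delta(\phi)^{k-2+w}\le\frac{k\,\mu_{2k-3+w}}{\mu_1}.
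\]
By Lemma~\ref{lem:var}, $\mathrm{Var}(\bar X)=O\big((\mu_{k-1}/\mu_1)^2(\Lambda_w+\tau\Lambda_0)/t\big)$. Chebyshev's inequality and a union bound over the patterns now apply. With probability at least $2/3$, all the ratios $\emb(F)/D$ are estimated within an arbitrarily small constant times $\epsilon\mu_{k-1}/\mu_1$. By (\ref{eq:mobius}), so are $|{\bf S}(H)|/D$ and $|{\bf S}(k)|/D$. The latter is $\Omega(\mu_{k-1}/\mu_1)$ by Lemma~\ref{lem:mom}, so each quotient is within $\epsilon$ of $C(H)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:count}(a)]
For each $F$ with $\hat f(F)\ne0$, use the tour of Lemma~\ref{lem:tours}(b). Put $\gamma=\eta d$, where $\eta<1$ is a small constant times $\epsilon$.

Consider a hop $xy$ with common neighbor $z$. These three vertices lie in a $2$-connected block, so some path from $x$ to $y$ avoids $z$. Embed this path first, then $z$, and then each remaining vertex next to an earlier one. If the hop fails the test, there are fewer than $\eta d$ choices for $z$. So at most $n(2d)^{k-2}\eta d$ embeddings fail at this hop. The bias of $\bar X$ is therefore $O(\eta d^{k-2})$.

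The weight in line 10 has at most $k-2+w+J$ degrees in its numerator. It has $J<2k$ factors in its denominator, each at least $\eta d$. Thus $X_1=O(\eta^{-2k}d^{k-2+w})$. Also $E[X_1]=O(d^{k-2})$, so $E[X_1^2]=O(\eta^{-2k}d^{2k-4+w})$. Lemma~\ref{lem:var}, Chebyshev's inequality and (\ref{eq:mobius}) finish the proof.
\end{IEEEproof}

\subsection{A parity that the walk cannot see}

Fix a pattern $F$ and an integer $q\ge1$. All sums of bits are taken modulo $2$.

A \emph{cluster} $K$ whose type is a block $B$ has $q$ nodes of each type $z\in V(B)$. For each edge $e=zz'$ of $B$, it has all $q^2$ edges between its nodes of types $z$ and $z'$. These edges form the \emph{bundle} $(K,e)$. The \emph{skeleton} $\Sigma$ is the connected graph glued from clusters according to two rules:
\begin{itemize}
\item each node of type $z$ lies in exactly one cluster of type $B$ for each block $B$ containing $z$;
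\item the bipartite incidence graph of nodes and clusters is a tree.
\end{itemize}
The type map is a homomorphism from $\Sigma$ to $F$. A \emph{transversal} is a set of $k$ nodes, one of each type, that induces a copy of $F$. It uses one cluster for each block, and every node lies in $q^{k-1}$ transversals.

An \emph{assignment} $y$ gives each bundle a bit, and $\Sigma_y$ is obtained by deleting the bundles with bit $1$. For $\theta\in\{0,1\}$, let $Y_\theta$ be the set of assignments whose bits sum to $\theta$ on every transversal. Then $Y_0$ is a compact group and $Y_1$ is a coset of it. For example, $Y_1$ contains the indicator $\mathbf 1_e$ of all bundles of any one type $e$. Each $Y_\theta$ carries a uniform (Haar) distribution. Adding any element of $Y_1$ exchanges the two distributions.

For a cut vertex $z$ in a block $B$, the \emph{branch} $F_{z,B}$ is the subgraph induced by $z$ and the component of $F-z$ that meets $B$.

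\begin{lemma}\label{lem:three}
Let $\mathcal O$ be a set of fewer than $w_h(F)$ blocks. There are branches $F_i=F_{z_i,B_i}$, for $i=1,2,3$, with these properties. No $B_i$ belongs to $\mathcal O$. The sets $V(F_i)\setminus\{z_i\}$ are disjoint and contain none of $z_1,z_2,z_3$. Each $F_i$ has an edge $e_i$ with both ends at distance greater than $h$ from $z_i$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal S$ be an $h$-cover with the fewest blocks. The blocks of $\mathcal S\setminus\mathcal O$ do not lie on one chain, since otherwise $w_h(F)\le|\mathcal O|$. So the smallest subtree of the block tree that contains them has three leaves $B_1,B_2,B_3\in\mathcal S\setminus\mathcal O$. Let $z_i$ be the neighbor of $B_i$ in this subtree. The first two properties follow.

Let $B'$ be a block of $\mathcal S$ in $F_i$ that is farthest from $z_i$ in the block tree. Let $z'$ be its cut vertex on the side of $z_i$. The union of $\mathcal S\setminus\{B'\}$ is connected and contains $z'$. By minimality, some edge $e_i$ has both ends at distance greater than $h$ from this union. That edge has an end within distance $h$ of $B'-z'$, so it lies in $F_{z',B'}$. Its ends are at distance greater than $h$ from $z'$, and hence from $z_i$.
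\end{IEEEproof}

Given a walk in $\Sigma$, root the incidence tree at its first node. A step is a \emph{retreat} if it goes from a node to its grandparent in this tree.

\begin{lemma}\label{lem:hide}
Suppose that a finite walk in $\Sigma$, with node set $W$, makes fewer than $w_h(F)$ retreats. Then some $\xi\in Y_1$ vanishes on every bundle that has an end within distance $h$ of $W$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal O$ be the set of types of the clusters in which retreats occur. If the walk uses an edge of a cluster but never retreats in that cluster, it cannot leave the subtree below the cluster. Such a cluster is an ancestor of the last node of the walk. Hence all used clusters with types outside $\mathcal O$ lie on one path of the incidence tree.

Apply Lemma~\ref{lem:three}, and let $M$ be the set of vertices of $F$ that lie in none of the sets $V(F_i)\setminus\{z_i\}$. It induces a connected subgraph. A \emph{core} is a component of the subgraph of $\Sigma$ induced by the types in $M$. An \emph{$i$-wing} is a component of the subgraph induced by the types in $M\cup V(F_i)$. Each core lies in exactly one $i$-wing for each $i$.

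Every edge leaving a core $R$ lies in a cluster of some type $B_i$, which meets $R$ in a single node of type $z_i$. Call that cluster an \emph{$i$-exit}. Since the incidence graph is a tree, each node outside $R$ is reached through a unique exit. Let \emph{side $i$} of $R$ consist of the nodes reached through $i$-exits. The $i$-wing of $R$ lies within $R$ and side $i$.

Some side of $R$ is disjoint from $W$. Otherwise the walk would use an $i$-exit for each $i$. These three clusters hang from the subtree corresponding to $R$, so they do not lie on one path. This is impossible because their types are outside $\mathcal O$. Choose a side $i$ disjoint from $W$, and call the $i$-wing of $R$ \emph{private} to $R$. Any other core in this wing can be reached from $W$ only through $R$, so it is strictly farther from $W$ than $R$ is. In particular, a wing is private to at most one core.

We now give each wing a bit. Wings that are private to no core get $0$. Process the cores in order of distance from $W$. At a core $R$, choose the bit of its private wing so that its three wings sum to $1$. The other two bits are already known, since each of those wings is private to no core or to a closer one.

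Let $\xi(K,e_i)$ be the bit of the $i$-wing containing $K$, and let $\xi$ vanish on bundles of all other types. The part of a transversal over $M$ lies in one core, and its edge of type $e_i$ lies in the $i$-wing of that core. Therefore $\xi\in Y_1$. If $\xi(K,e_i)=1$, then this bundle lies in side $i$ of some core, and that side is disjoint from $W$. A path from $W$ to the bundle must pass through a node of type $z_i$. Projecting the path to $F$ shows that its length exceeds $h$.
\end{IEEEproof}

\subsection{The hard graphs}

We first construct finite graphs that look locally like $\Sigma_y$. Take $m$ clusters of each type, with empty slots in place of nodes, and take $mq$ nodes of each type. Give a cluster $K$ of type $B$ a bit $y_{K,e}$ for each edge $e$ of $B$, and a bit $x_{K,z}$ for each cut vertex $z$ of $F$ in $B$. Give a node $v$ whose type $z$ is a cut vertex a bit $x_{v,B}$ for each block $B$ containing $z$. Require
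\begin{equation}\label{eq:local}
\sum_e y_{K,e}+\sum_z x_{K,z}=0,\qquad \sum_B x_{v,B}=0,
\end{equation}
and use all admissible bit patterns equally often.

For each block $B$ and each $z\in V(B)$, fill the type-$z$ slots of the type-$B$ clusters with the type-$z$ nodes by a uniformly random bijection. When $z$ is a cut vertex, require $x_{v,B}=x_{K,z}$. This is possible because each of these bits equals $1$ exactly half the time. Keep the bundles with $y_{K,e}=0$. This is the \emph{even graph}. The \emph{odd graph} is obtained by adding $\mathbf 1_e$ to $y$, for one fixed edge $e$ of $F$.

\begin{lemma}\label{lem:local}
As $m\to\infty$, the neighborhood of any fixed radius of a uniform node of the even graph, respectively the odd graph, converges in distribution to the corresponding neighborhood in $\Sigma_y$. Here $y$ is uniform on $Y_0$, respectively $Y_1$.
\end{lemma}

\begin{IEEEproof}
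Reveal the bijections outward from the node. Each step meets something already explored with probability $O_q(1/m)$, for a fixed radius. In the limit we obtain $\Sigma$, and each new node or cluster has uniform admissible bits given the bit that it shares with its parent. So $(x,y)$ is uniform on the solutions of (\ref{eq:local}) in $\Sigma$. It remains to show that these solutions project onto $Y_0$.

Adding the equations of the clusters and nodes of a transversal cancels every $x$, so $y\in Y_0$. Conversely, let $y\in Y_0$. For a cluster $K$ of type $B$, define $x_{K,z}$ as the sum of $y$ over the edges of $F_{z,B}$ in a transversal that uses $K$. This does not depend on the transversal. Indeed, the bundles of one such transversal on the branch can be combined with those of another off the branch, and every combination sums to $0$. The node equations hold because the branches at $z$ partition $E(F)$. The cluster equations hold because $E(B)$ and the complements of the branches $F_{z,B}$ partition $E(F)$.
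\end{IEEEproof}

Now fix a degree profile $\nu$, a second pattern $H'$, and rational numbers $p_d=\frac12+\delta_d$ with $0\le\delta_d\le\frac14$. Let $n$ tend to infinity through values for which all the sizes below are integers. For each $d$ in the support of $\nu$, take $\nu(d)n$ nodes of nominal degree $d$, and put $q=q_d=\lfloor d/(2k)\rfloor$. Divide these nodes as follows.
\begin{itemize}
\item A fraction $(1-p_d)/2$ form an even graph.
\item A fraction $p_d/2$ form an odd graph.
\item The other half form disjoint \emph{fillers}. A filler is obtained from $H'$ by replacing each vertex with $q$ nonadjacent nodes and each edge with a complete bipartite graph.
\end{itemize}
Add an independent \emph{overlay}, which is a uniformly random simple graph giving each node of nominal degree $d$ exactly $20\lceil d/20\rceil$ edges. Merge any duplicate edges, and label the nodes by a uniformly random permutation. Call the result $G_n(\bp)$.

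With probability tending to one, $G_n(\bp)\in\mathcal G(\nu)$. The degrees lie between $d$ and $d+19+d/2\le2d$. To bound $\tau$, generate the overlay from a random $20$-regular graph by merging groups of $\lceil d/20\rceil$ vertices, conditioned on the result being simple. This event has probability bounded away from zero. By Theorem~\ref{thm:friedman}, the walk on the $20$-regular graph has spectral gap at least $1/2$ with probability tending to one. Recall that
\[
1-\lambda_2=\min_{g\text{ nonconstant}}\frac{\sum_{uv\in E}(g(u)-g(v))^2}{\min_a\sum_v d(v)(g(v)-a)^2}.
\]
Merging restricts the functions $g$ and so cannot reduce the gap. Adding the other edges does not decrease the numerator and at most doubles the denominator. Hence $\tau\le4$.

The exploration used in Lemma~\ref{lem:local} also identifies the local limit $\Gamma$ of $G_n(\bp)$. It consists of \emph{islands}, each a filler or a copy of $\Sigma$, joined by overlay edges in a tree-like way. Each new overlay edge leads to a new, independent island. That island has nominal degree $d$ with probability at most
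\[
\pi_d=2\nu(d)d/\mu_1 .
\]
The \emph{frame} of $\Gamma$ is this structure with all bundles present, and its law does not depend on $\bp$. Given the frame, each copy of $\Sigma$ independently chooses $\theta=1$ with probability $p_d$, and then a uniform assignment from $Y_\theta$.

Explorations from two uniform nodes are asymptotically independent in the configuration model. So averages of bounded local functions converge in probability to their means in $\Gamma$. This remains true after conditioning on a simple overlay.

\begin{lemma}\label{lem:shift}
In $G_n(\bp)$, the ratio $D/n$ converges in probability to a limit that does not depend on $\bp$. For every statistic $f$, there is a number $a_f$, not depending on $\bp$, such that in probability
\[
\frac{\Phi_f}{n}\to a_f-\hat f(F)\,\beta(\bp),\qquad
\beta(\bp)=\frac{1}{k\,2^{|E(F)|}}\sum_d\nu(d)\,q_d^{k-1}p_d .
\]
\end{lemma}

\begin{IEEEproof}
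The group $Y_0$ contains $\mathbf 1_e+\mathbf 1_{e'}$ for all edges $e,e'$ of $F$. So, under $Y_\theta$, the bits on a transversal are uniform subject to having sum $\theta$. Since $F$ has at least two edges, each bundle is present with probability $1/2$. This proves the first claim.

The limit of $\Phi_f/n$ is the expectation of $\frac1k\sum_A f(\Gamma[A])$, over the $k$-sets $A$ that contain the root and are connected in the frame. Suppose that $A$ is not a transversal. In every copy of $\Sigma$, there is then an edge type $e$ that $A$ does not span. Adding $\mathbf 1_e$ in that copy exchanges the two values of $\theta$ and leaves $\Gamma[A]$ unchanged. So the law of $\Gamma[A]$ does not depend on $\bp$.

If $A$ is a transversal, the mean of $f$ under $Y_0$ exceeds its mean under $Y_1$ by $2^{1-|E(F)|}\hat f(F)$. The root lies in a copy of $\Sigma$ of nominal degree $d$ with probability $\nu(d)/2$. It then lies in $q_d^{k-1}$ transversals. The formula follows.
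\end{IEEEproof}

\subsection{Proofs of the lower bounds}

Write $\bp_0$ for the choice in which every $p_d$ equals $1/2$.

\begin{lemma}\label{lem:info}
Fix $t$. Suppose that an algorithm distinguishes $G_n(\bp)$ from $G_n(\bp_0)$, succeeding with probability at least $2/3-o(1)$ on each. Suppose also that it is either a depth-$h$ algorithm with $t$ steps, where $1\le j\le w_h(F)$, or a crawler with $t$ queries, where $j=0$. Then
\[
t\sum_d\nu(d)\,d^{1-j}\delta_d^2=\Omega(\mu_1).
\]
\end{lemma}

\begin{IEEEproof}
The algorithm explores a bounded radius, and the labels are uniformly random. Up to $o(1)$ in total variation, we may therefore run it on $\Gamma$, with the root $r_1$ biased by its degree.

Define a set $O$ of \emph{observed} bundles. For a depth-$h$ algorithm, these are the bundles with an end within distance $h$ of the walk, measured in the frame. For a crawler, they are the bundles with a queried end. The \emph{view} consists of the frame out to radius $t+h+1$ (take $h=0$ for a crawler), the sequence of nodes walked or queried, and the bits on $O$. We condition on the labels and on the algorithm's coins, and average over them at the end. The view then determines the output.

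\emph{The likelihood of a view.} The probability of a view is a product. One factor is the probability of the frame. Others are the degree bias of the root and the transition probabilities of the walk, which are determined by the view and do not depend on $\bp$. Finally, each copy of $\Sigma$ contributes the probability of its observed bits.

In such a copy, the projections of $Y_0$ and $Y_1$ to the observed bundles are cosets of one subgroup. They are therefore equal or disjoint, and each carries the uniform distribution. If they are equal, the factor does not depend on $\bp$. If they are disjoint, call the island \emph{exposed}. The view then determines its $\theta$, and its factor is a constant times $p_d$ or $1-p_d$. Let $N_d^\theta$ count the exposed islands with nominal degree $d$ and parity $\theta$, and put $N_d=N_d^0+N_d^1$. We obtain
\[
\Pr\nolimits_{\bp}[\text{view}]=\kappa(\text{view})\prod_d p_d^{N_d^1}(1-p_d)^{N_d^0},
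\]
where $\kappa$ does not depend on $\bp$.

There are finitely many views, and their probabilities sum to $1$ for all $\bp$. Differentiating at $\bp_0$ gives $E[N_d^1]=E[N_d^0]$, with expectations taken under $\bp_0$. Hence the Kullback--Leibler divergence between the views satisfies
\[
\mathrm{KL}(\Pr\nolimits_{\bp_0}\|\Pr\nolimits_{\bp})=-\frac12\sum_dE[N_d]\ln(1-4\delta_d^2)\le3\sum_d\delta_d^2\,E[N_d].
\]
The total variation distance is at least $1/3-o(1)$. By Pinsker's inequality, the divergence is at least $2/9-o(1)$. It now suffices to prove
\begin{equation}\label{eq:exposed}
E[N_d]\le t\,\pi_d\,(3/d)^j .
\end{equation}

\emph{Crawlers.} An exposed island contains a queried node. The island of $r_1$ has nominal degree $d$ with probability at most $\pi_d$. Any later island is first entered along an overlay edge and is independent of what has been seen. So the same bound applies to it, and (\ref{eq:exposed}) holds with $j=0$.

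\emph{Depth-$h$ algorithms.} An island that the walk does not visit is seen through a single node. It is not exposed, by Lemma~\ref{lem:hide} applied to a one-node walk. For a visited island, erase the excursions outside it. Each excursion returns to the node from which it left, so what remains is a walk in $\Sigma$. All observed bundles of the island have an end within distance $h$ of this walk. By Lemma~\ref{lem:hide}, exposure requires at least $j$ retreats in the island.

Fix $\Gamma$ and let the walk continue forever. Treat fillers and overlay edges as additional clusters. The incidence graph is still a tree, and we root it at $r_1$. Retreats within an island agree with those defined by this rooting. Define the level of a node as half its depth in the tree, so that each step changes the level by at most one.

At a node of nominal degree $d$, at most one edge decreases the level. At least $d-1\ge59$ overlay edges increase it. By gambler's ruin, the walk ever drops below its current level with probability at most $1/59$. From any node of an island, it therefore takes a level-increasing overlay edge and never returns with probability at least
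\[
\frac{d-1}{2d}\cdot\frac{58}{59}>\frac13 .
\]
So it takes at most three further steps from nodes of the island in expectation. Each is a retreat with conditional probability at most $1/d$. The probability of any further retreat in the island is thus at most $3/d$. By the strong Markov property, the probability of $j$ retreats after first entering the island is at most $(3/d)^j$.

Finally, the walk on $G_n(\bp_0)$ is stationary. Each of its $t$ nodes has nominal degree $d$ with probability at most $\pi_d$, and this bound passes to the limit. So the expected number of visited islands of nominal degree $d$ is at most $t\pi_d$. This proves (\ref{eq:exposed}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For (a), let $j=w$ and let $F$ be the spider of Lemma~\ref{lem:tours}(c). For (b), let $j=0$ and let $F$ be the $k$-vertex path. Since $F$ is a tree, all its proper spanning subgraphs are disconnected. Hence $\hat f(F)=f(F)$ for every statistic $f$.

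If $H\not\cong F$, let $H'=H$ and let $f$ be the indicator of $H$. If $H\cong F$, let $H'$ be the $k$-clique and let $f$ be the indicator of all patterns other than $H$. In both cases $\hat f(F)=0$, and $\Phi_f/|{\bf S}(k)|$ equals $C(H)$ or $1-C(H)$. By Lemma~\ref{lem:shift}, this ratio converges to
\[
\frac{a_f}{a-\beta(\bp)},
\]
where $a$ does not depend on $\bp$ and the denominator is the limit of $|{\bf S}(k)|/n$. The fillers give $a_f\ge\sum_d\nu(d)q_d^{k-1}/(2k)=\Omega(\mu_{k-1})$. The denominator is $O(\mu_{k-1})$ by Lemma~\ref{lem:mom}. The limits of $C(H)$ under $\bp$ and $\bp_0$ therefore differ by
\[
\Omega\Big(\sum_d\nu(d)\,d^{k-1}\delta_d\Big/\mu_{k-1}\Big).
\]

Take $\delta_d=\alpha d^{k-2+j}$, so that this difference is $\Omega(\alpha\mu_{2k-3+j}/\mu_{k-1})$. Choose a rational $\alpha=\Theta(\epsilon\mu_{k-1}/\mu_{2k-3+j})$ that makes it at least $3\epsilon$. The condition $\epsilon\le\epsilon_j$, with $c$ small enough, ensures that every $\delta_d\le1/4$. An estimator with error $\epsilon$ now distinguishes the two random graphs. Lemma~\ref{lem:info} gives $t\alpha^2\mu_{2k-3+j}=\Omega(\mu_1)$, which is
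\[
t=\Omega\!\left(\frac{\mu_1\,\mu_{2k-3+j}}{\epsilon^2\mu_{k-1}^2}\right)=\Omega(\Lambda_j/\epsilon^2).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:count}(b)]
Let $\nu$ be concentrated on $d$. Choose $F$ with $\hat f(F)\ne0$ and $w_h(F)=w$, and choose any $H'$. By Lemma~\ref{lem:shift}, the limits of $\Phi_f/(Dd^{k-2})$ under $\bp$ and $\bp_0$ differ by $\Omega(\delta_d)$. Choose a rational $\delta_d=\Theta(\epsilon)$ that makes this difference at least $3\epsilon$. Lemma~\ref{lem:info}, with $j=w$, gives $t=\Omega(d^w/\epsilon^2)$.
\end{IEEEproof}

\begin{thebibliography}{20}
\bibitem{Milo} R. Milo, S. Shen-Orr, S. Itzkovitz, N. Kashtan, D. Chklovskii, and U. Alon, ``Network motifs: Simple building blocks of complex networks,'' \emph{Science}, vol.~298, 2002.
\bibitem{HS} G. Han and H. Sethu, ``Waddling random walk: Fast and accurate mining of motif statistics in large graphs,'' in \emph{Proc. ICDM}, 2016. arXiv:1605.09776.
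\bibitem{HK} S. J. Hardiman and L. Katzir, ``Estimating clustering coefficients and size of social networks via random walk,'' in \emph{Proc. WWW}, 2013.
\bibitem{Wang} P. Wang, J. C. S. Lui, B. Ribeiro, D. Towsley, J. Zhao, and X. Guan, ``Efficiently estimating motif statistics of large networks,'' \emph{ACM Trans. Knowl. Discov. Data}, vol.~9, 2014.
\bibitem{CLWL} X. Chen, Y. Li, P. Wang, and J. C. S. Lui, ``A general framework for estimating graphlet statistics via random walk,'' \emph{Proc. VLDB Endow.}, vol.~10, no.~3, 2016.
\bibitem{CL} X. Chen and J. C. S. Lui, ``Mining graphlet counts in online social networks,'' \emph{ACM Trans. Knowl. Discov. Data}, vol.~12, 2018.
\bibitem{Lift} K. Paramonov and J. Sharpnack, ``Estimating graphlet statistics via lifting,'' arXiv:1802.08736, 2018.
\bibitem{BS} S. K. Bera and C. Seshadhri, ``How to count triangles, without seeing the whole graph,'' in \emph{Proc. KDD}, 2020.
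\bibitem{CH} F. Chierichetti and S. Haddadan, ``On the complexity of sampling vertices uniformly from a graph,'' in \emph{Proc. ICALP}, 2018.
\bibitem{TT} J. T\v{e}tek and M. Thorup, ``Edge sampling and graph parameter estimation via vertex neighborhood accesses,'' in \emph{Proc. STOC}, 2022.
\bibitem{KW} J. M. Klusowski and Y. Wu, ``Counting motifs with graph sampling,'' in \emph{Proc. COLT}, 2018.
\bibitem{CDM} R. Curticapean, H. Dell, and D. Marx, ``Homomorphisms are a good basis for counting small subgraphs,'' in \emph{Proc. STOC}, 2017.
\bibitem{Bohme} T. B\"ohme, H. J. Broersma, F. G\"obel, A. V. Kostochka, and M. Stiebitz, ``Spanning trees with pairwise nonadjacent endvertices,'' \emph{Discrete Math.}, vol.~170, 1997.
\bibitem{Fle} H. Fleischner, ``The square of every two-connected graph is Hamiltonian,'' \emph{J. Combin. Theory Ser. B}, vol.~16, 1974.
\bibitem{CHJKN} G. Chartrand, A. M. Hobbs, H. A. Jung, S. F. Kapoor, and C. St. J. A. Nash-Williams, ``The square of a block is Hamiltonian connected,'' \emph{J. Combin. Theory Ser. B}, vol.~16, 1974.
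\bibitem{CFI} J.-Y. Cai, M. F\"urer, and N. Immerman, ``An optimal lower bound on the number of variables for graph identification,'' \emph{Combinatorica}, vol.~12, 1992.
\bibitem{Rob} D. E. Roberson, ``Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree,'' arXiv:2206.10321, 2022.
\bibitem{Fri} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.
\bibitem{Bol} B. Bollob\'as, ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{European J. Combin.}, vol.~1, 1980.
\bibitem{Sid} A. Sidorenko, ``A partially ordered set of functionals corresponding to graphs,'' \emph{Discrete Math.}, vol.~131, 1994.
\end{thebibliography}

\end{document}
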